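# Craig Interpolation Fails for Intensional Dependent Types without Universes

Claude

*Autonomous unpublished manuscript*

### Two counterexamples and an observational repair

**Abstract.** Čubrić showed that every simply typed λ-term factors through a type written in the vocabulary common to its source and target. Lennon-Bertrand and Saurin ask whether this extends to dependent types. For intensional theories without universes or recursive types, we show that even ordinary Craig interpolation fails. A first counterexample is written in the λΠ-calculus, and has no interpolant even if Σ, unit, sum and empty types are allowed. A second one also uses identity types, with their usual motive-annotated eliminator, and has no interpolant even with all these type formers and Streicher's K. We then show that a different equality restores the property. With Π, Σ, unit and an observational, definitionally proof-irrelevant identity type, every term factors through a shared type up to conversion. This holds for arbitrary constants and term equations, and needs no equality reflection.

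## 1 Introduction

**Craig interpolation and its proof-relevant form.** A logic has Craig interpolation [8] if every entailment $A\vdash B$ splits as $A\vdash M$ and $M\vdash B$, where $M$ uses only vocabulary common to both sides. Intuitionistic first-order logic has this property [29, 31]. For the simply typed λ-calculus with sums, Čubrić [9] proved more: the two new proofs can be chosen so that their composite is the original one. Whatever two components can do together, they can thus do through an interface that both understand.

Lennon-Bertrand and Saurin [20] reproved and formalised Čubrić's theorem using bidirectional typing, and asked whether it extends to dependent types. They note that quantifying over types would trivialise a naive statement. They also identify an obstacle: the commuting conversions used in their proof are ill-typed in the dependent setting.

We take up their question for theories without universes, where private types cannot be quantified away. The weakest such theory is the λΠ-calculus, the type theory of the logical framework LF [15]. Since it is the Curry–Howard counterpart of minimal first-order logic, one expects at least the ordinary form of interpolation to hold there. It does not.

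**Interpolation meets conversion.** With dependent types, one component may be well typed only because two terms supplied by the other are convertible. An interface must then guarantee this conversion. In λΠ it can do so only by presenting both terms as instances of something more general. Higher-order unification problems lack most general solutions [18], and we use this to build two terms with no suitable common generalisation.

Identity types let an interface state the missing equation, but they bring a new problem. A path in a type private to one side can be sent to a type private to the other, along a composite $k\circ j\circ h$. An interface must cut this operation in two, and the action of functions on paths does not preserve composition up to conversion. We arrange for one side to cut between $h$ and $j$, and the other between $j$ and $k$. Placing the discrepancy under a binder puts it out of reach of propositional equality.

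Both obstacles disappear if equality is extensional and its proofs are invisible to conversion. We show that, for the negative type formers, no other obstacle remains.

**Contributions.** All our calculi are free of universes and recursive types.

1. Craig interpolation fails for λΠ, even if interpolants may use $\Sigma$, $\top$, $+$ and $\bot$ (Theorem 5).
2. It fails for intensional type theory with $\Pi$ and $\mathsf{Id}$, even if interpolants may also use $\Sigma$, $\top$, $+$, $\bot$ and K (Theorem 8). As usual, the motive of an eliminator is part of the term.
3. Proof-relevant interpolation holds up to conversion for the calculus with $\Pi$, $\Sigma$, $\top$ and observational equality, over languages with arbitrary term equations (Theorem 16). This calculus has no sums, and we do not track polarities.

**Organisation.** Sec. 2 fixes the calculi and the notion of interpolation, and Sec. 3 recalls their normal forms. Sec. 4 contains the counterexamples and Sec. 5 the positive theorem. Related work is in Sec. 6 and open questions in Sec. 7.

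**Notations.** We write $\equiv$ for conversion, $t[u/x]$ or $t[u]$ for substitution, and $f\circ g$ for $\lambda x.f\,(g\,x)$. The subscripts $0$, $s$, $t$ and $st$ mean shared, source, target and joint. The meta-theory is classical, with choice. The proofs have not been formalised.

## 2 Dependent types and interpolation problems

### 2.1 Syntax

**Types and terms.** The calculus $\lambda\Pi$ has dependent function types and typed conversion, with β and η. For $\mathcal F\subseteq\{\Sigma,\top,+,\bot,\mathsf{Id},\mathsf K\}$, containing $\mathsf K$ only if it contains $\mathsf{Id}$, we write $\lambda\Pi_{\mathcal F}$ for the corresponding extension.

The types $\Sigma$ and $\top$ have β and η. The types $+$, $\bot$ and $\mathsf{Id}$ have their dependent eliminators, with β only. In particular, given a motive $C$ over $x:A,\ e:\mathsf{Id}_A(a,x)$, the eliminator $\mathsf J$ takes $c:C[a,\mathsf{refl}]$ and $q:\mathsf{Id}_A(a,b)$ to a term of type $C[b,q]$, and returns $c$ on $\mathsf{refl}$. The eliminator $\mathsf K$ is its analogue for motives over $\mathsf{Id}_A(a,a)$.

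Eliminators carry their motives, and conversion compares them, as in the presentation by categories with families [17]. There is no large elimination.

**Definition 1 (Language).** A *language* is a finite list of declarations, each well formed over the previous ones. A declaration is either a type constant $P(\Delta)$ with a telescope $\Delta$ of parameters, or a term constant $c:A$.

Replacing constants by types or terms of the declared kind preserves all judgments.

**Shapes.** The *shape* of a type is what remains once all its terms are erased. The shape of $P(\vec u)$ is $P$, and that of $\mathsf{Id}_A(a,b)$ is $\mathsf{Id}$ applied to the shape of $A$. Shapes are invariant under substitution and conversion. We can therefore *restrict* a calculus by allowing $\mathsf J$ only for certain pairs of shapes of $A$ and $C$.

### 2.2 Interpolation problems

**Definition 2 (Interpolant).** A *problem* consists of:

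- a shared language $\mathcal L_0$;
- extensions $\mathcal L_s$ and $\mathcal L_t$ of $\mathcal L_0$ by disjoint lists of declarations, with union $\mathcal L_{st}$;
- closed types $A$ over $\mathcal L_s$ and $B$ over $\mathcal L_t$;
- a term $x:A\vdash t:B$ over $\mathcal L_{st}$.

An *interpolant* is a closed type $M$ over $\mathcal L_0$, with terms $x:A\vdash l:M$ over $\mathcal L_s$ and $m:M\vdash r:B$ over $\mathcal L_t$. It *factorises* $t$ if $t\equiv r[l/m]$ over $\mathcal L_{st}$.

A calculus has *Craig interpolation* if every problem has an interpolant. It has *proof-relevant interpolation* if every problem has one that factorises $t$.

Private term constants play the role of each side's hypotheses. They could be absorbed into $A$ using $\Sigma$, and into $B$ using $\Pi$.

**Remark 3.** In both counterexamples, $B$ is the Σ-type of a telescope $\Delta$, the term $t$ is a tuple, and $\Sigma$ occurs nowhere else. This is only for readability. Add to $\mathcal L_t$ a type constant $Z$ and a constant $z:\Pi\Delta.\,Z$. Replace $B$ by $Z$, and $t$ by $z$ applied to the components of $t$. The new problem does not mention $\Sigma$. Any interpolant for it yields one for the original problem, by replacing $Z$ with $B$ and $z$ with tupling.

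## 3 Bidirectional typing and normal forms

As in [20], we describe normal forms by a checking judgment $n\Leftarrow T$, and neutral forms by an inference judgment $n\Rightarrow T$. Ours are η-long, and there are no commuting conversions.

- Constructors check. We have $\lambda x.n\Leftarrow\Pi(x:A).B$ if $n\Leftarrow B$ under $x:A$, and $(n,n')\Leftarrow\Sigma(x:A).B$ if $n\Leftarrow A$ and $n'\Leftarrow B[n]$. The rules for $\star$, $\mathsf{inl}$ and $\mathsf{inr}$ are similar. We have $\mathsf{refl}\Leftarrow\mathsf{Id}_A(a,b)$ if $a\equiv b$.
- If $n\Rightarrow T'$, $T'\equiv T$, and $T$ is not a $\Pi$, $\Sigma$ or $\top$ type, then $n\Leftarrow T$.
- Variables and constants infer their declared types. If $n\Rightarrow\Pi(x:A).B$ and $n'\Leftarrow A$, then $n\,n'\Rightarrow B[n']$. Projections are similar.
- $\mathsf J(A,a,C,c,b,n)\Rightarrow C[b,n]$ if, in this order, $A$ is a normal type, $a\Leftarrow A$, the motive $C$ is a normal type, $c\Leftarrow C[a,\mathsf{refl}]$, $b\Leftarrow A$, and $n$ is a neutral with $n\Leftarrow\mathsf{Id}_A(a,b)$. The other eliminators are similar.
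- A type is normal if each term in it checks against the type expected at its position.

**Theorem 4 (Normalisation; standard).** *Consider any $\lambda\Pi_{\mathcal F}$, possibly restricted, over any language.*

1. *Convertible types have the same head and convertible components.*
2. *Every well-typed term or type is convertible to a unique β-normal, η-long expression.*
3. *The well-typed expressions of this form are exactly those accepted by the rules above.*

See [15, 16] for λΠ, and [2] for a mechanised treatment of the harder case with a universe and large elimination. We use the theorem as a black box, and only recall why it applies to our selection of type formers.

No rule computes on types, which gives (1) and hence subject reduction. Dependencies can then be erased as in [15], sending identity types to $\top+\top$ and $\mathsf{refl}$ to the left injection. The eliminator $\mathsf J$ becomes a case analysis whose unused branch stores the annotations as arguments of a free variable. Other eliminators are treated likewise. Termination and uniqueness are inherited from β-reduction with η-expansion in the simply typed calculus with products, unit and weak sums [10]. Restrictions are harmless, since reduction does not change the shape of an annotation.

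We often use the following consequence. Let $f$ be a variable whose type is a function type between two type constants without parameters. In a normal form, $f$ occurs only in subterms $f\,u$. Substituting for $f$ a composite of such variables and constants, and then normalising, amounts to replacing these subterms textually. The same holds for the substitution of $\lambda\_.d$, where $d$ is a variable.

## 4 Failure of interpolation

### 4.1 Without identity types

Consider the following declarations.

| | |
|---|---|
| Shared | $D$ type, $\quad a:D$, $\quad R\big(G_1:D\to D\to D,\ G_2:(D\to D)\to D\big)$ type |
| Source | $X(d:D)$ type, $\quad g:\Pi(F:D\to D)(x:D).\,\big(X(F\,x)\to X(F\,a)\big)\to D$ |
| Target | $Y(d:D)$ type |

To pass the identity as the last argument of $g$, we need $F\,x\equiv F\,a$. This holds if $F$ is constant, and also if $x$ is $a$. The two solutions give source terms

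$$g_1:=\lambda d\,x.\ g\,(\lambda\_.d)\,x\,(\lambda z.z),\qquad g_2:=\lambda F.\ g\,F\,a\,(\lambda z.z).$$

They agree where the solutions overlap: $g_1\,d\,a\equiv g_2\,(\lambda\_.d)$. The target type asks for this agreement:

$$A:=R(g_1,g_2),\qquad B:=\Sigma\,G_1\,G_2.\ R(G_1,G_2)\times\Pi(d:D).\ Y(G_1\,d\,a)\to Y(G_2\,(\lambda\_.d)).$$

Over the joint language we have $\rho:A\vdash(g_1,\,g_2,\,\rho,\,\lambda d\,y.y):B$.

**Theorem 5 (Failure without identity types).** *This problem, which can be stated in $\lambda\Pi$ by Remark 3, has no interpolant in $\lambda\Pi_{\Sigma,\top,+,\bot}$.*

We first remove sums from the picture.

**Lemma 6 (Removing sums).** *If a problem of $\lambda\Pi_{\Sigma,\top}$ has an interpolant in $\lambda\Pi_{\Sigma,\top,+,\bot}$, then it has one in $\lambda\Pi_{\Sigma,\top}$.*

*Proof.* We interpret the larger calculus in finite families of expressions of the smaller one. A context is a finite family $(\Gamma_i)_i$. A substitution is a map of indices, together with a substitution for each index. A type gives, for each $i$, a finite family $(A_{ij})_j$ of types in $\Gamma_i$. A term gives, for each $i$, an index $j$ and a term of $A_{ij}$. The extended context is $(\Gamma_i,x:A_{ij})_{i,j}$.

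For a type $(B_{ijk})$ over the extended context, the families for $\Sigma$ and $\Pi$ at $i$ are

$$\big(\Sigma(x:A_{ij}).B_{ijk}\big)_{j,k}\qquad\text{and}\qquad\Big(\prod\nolimits_j\Pi(x:A_{ij}).B_{ij\kappa(j)}\Big)_\kappa ,$$

where $\kappa$ ranges over the choices of an index $k$ for each $j$. Sums are concatenations of families, and $\bot$ is the empty family. In each case the terms are in the bijection required by the β and η rules, naturally in the context. A sum-free expression is interpreted by the one-element family consisting of itself.

An interpolant $M$ thus becomes a family $(M_j)_j$ of shared sum-free types. From $l$ we get one index $j$ and a term $x:A\vdash l':M_j$. From $r$ we get a term $m:M_j\vdash r_j:B$ for every $j$. ∎

Next we show that, with simple types, two terms that agree on the overlap always have a common generalisation.

**Lemma 7 (Merging).** *Work in the simply typed calculus with $\to$, $\times$, $\top$, a base type $D$ and a constant $a:D$. Suppose that*

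$$\Delta,\,d:D,\,x:D\vdash u_1:T,\qquad \Delta,\,F:D\to D\vdash u_2:T,\qquad u_1[a/x]\equiv u_2[\lambda\_.d/F].$$

*Then there is a term $\Delta,F,x\vdash u:T$ with $u[\lambda\_.d/F]\equiv u_1$ and $u[a/x]\equiv u_2$.*

*Proof.* Take $u_1$ and $u_2$ normal, and argue by induction on $u_1$. At function, product and unit types we go under the constructor, extending $\Delta$ if necessary.

Let $T=D$. The hypothesis says that renaming $x$ to $a$ in $u_1$ gives the same expression as replacing the outermost subterms $F\,w$ of $u_2$ by $d$. Since $d$ does not occur in $u_2$, comparing heads leaves three cases.

- If $u_1=d$, then $u_2$ has the form $F\,w$. Take $u:=u_2$.
- If $u_1$ is $x$ or $a$, then $u_2=a$. Take $u:=u_1$.
- Otherwise, both terms have the same head variable from $\Delta$, followed by the same sequence of projections and applications. Corresponding arguments satisfy the hypothesis, and we merge them by induction. ∎

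*Proof of Theorem 5.* By Lemma 6, suppose that $(M,l,r)$ is an interpolant in $\lambda\Pi_{\Sigma,\top}$.

**The target forces a conversion.** The normal form of $r$ is $(r_1,r_2,r_3,\lambda d\,y.n)$, where $n$ is a neutral of type $Y(r_2\,(\lambda\_.d))$. Among $m$, $a$, $d$ and $y$, only $y$ has a type that mentions $Y$. Hence $n=y$, and Theorem 4 gives

$$r_1\,d\,a\equiv r_2\,(\lambda\_.d).\tag{1}$$

Replacing $Y$ by $\top$, we may assume that $r_1$, $r_2$, $r_3$ and (1) are over the shared language.

**The source determines the witnesses.** The term $r_3[l]$ has type $R(r_1[l],r_2[l])$ over $\mathcal L_s$, in context $\rho:A$. There, the only neutral whose type has head $R$ is $\rho$. Hence

$$r_1[l]\equiv g_1,\qquad r_2[l]\equiv g_2.\tag{2}$$

**Merging.** Now replace $R$ by $\top$ and $\rho$ by $\star$. This preserves (1) and (2), and does not affect $g_1$ or $g_2$. The shared language is left with $D$ and $a$ only, so $M$, $r_1$ and $r_2$ are simply typed.

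By (1), Lemma 7 applies to $r_1\,d\,x$ and $r_2\,F$, with $\Delta=(m:M)$. Substitute $l$ for $m$ in the result. By (2), we obtain a well-typed source term $F,x\vdash v:D$ such that

$$v[\lambda\_.d/F]\equiv g\,(\lambda\_.d)\,x\,(\lambda z.z),\qquad v[a/x]\equiv g\,F\,a\,(\lambda z.z).$$

**There is no such term.** Take $v$ normal. The substitution $[\lambda\_.d/F]$ turns the heads $x$, $a$, $F$, $g$ into $x$, $a$, $d$, $g$ respectively. The first equation therefore forces $v=g\,\varphi\,\xi\,\theta$, and then $\xi=x$.

By the second equation, renaming $x$ to $a$ in $\varphi$ gives $\lambda y.F\,y$. As this does not contain $a$, we have $\varphi=\lambda y.F\,y$.

So $\theta=\lambda z.n'$, where $z:X(F\,x)$ and $n'$ is a neutral of type $X(F\,a)$. The only candidate for $n'$ is $z$. Thus $F\,x\equiv F\,a$, which is false since these are distinct normal forms. ∎

### 4.2 With identity types

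The previous problem has an interpolant once identity types are available: in $B$, replace the function type between instances of $Y$ by $\mathsf{Id}_D(G_1\,d\,a,\ G_2\,(\lambda\_.d))$. We therefore need a different problem.

| | |
|---|---|
| Shared | $D,U,V,O$ types, $\quad R\big(u_0:U,\ u_1:U,\ \Psi:D\to(U\to V)\to O\big)$ type |
| Source | $X$ type, $\quad k:V\to X$, $\quad o:\Pi(x\,x':X).\ \mathsf{Id}_X(x,x')\to O$ |
| Target | $Y$ type, $\quad y_0,y_1:Y$, $\quad h:Y\to U$, $\quad p:D\to\mathsf{Id}_Y(y_0,y_1)$ |

We leave the first two arguments of $o$ implicit. A variable $j:U\to V$ completes the chain

$$Y\xrightarrow{\ h\ }U\xrightarrow{\ j\ }V\xrightarrow{\ k\ }X .$$

The source provides $R$ for certain functions of $k\circ j$, and the target asks for it at some function of $j\circ h$:

$$\begin{aligned}
A&:=\Pi(u_0\,u_1:U)\big(\Phi:D\to\Pi(f:U\to X).\,\mathsf{Id}_X(f\,u_0,f\,u_1)\big).\ R\big(u_0,\,u_1,\,\lambda d\,j.\ o\,(\Phi\,d\,(k\circ j))\big),\\
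B&:=\Sigma\big(\Theta:D\to(Y\to V)\to O\big).\ R\big(h\,y_0,\,h\,y_1,\,\lambda d\,j.\ \Theta\,d\,(j\circ h)\big).
\end{aligned}$$

For $\gamma:Y\to X$ and $q:\mathsf{Id}_Y(y_0,y_1)$, let $\mathsf{ap}\,\gamma\,q$ be $\mathsf J$ applied to $\mathsf{refl}$ and $q$, with motive $\mathsf{Id}_X(\gamma\,y_0,\gamma\,y)$. Put

$$\Phi_0:=\lambda d\,f.\ \mathsf{ap}\,(f\circ h)\,(p\,d),\qquad\Theta_0:=\lambda d\,f'.\ o\,(\mathsf{ap}\,(k\circ f')\,(p\,d)).$$

Both $o\,(\Phi_0\,d\,(k\circ j))$ and $\Theta_0\,d\,(j\circ h)$ are β-convertible to $o\,(\mathsf{ap}\,(k\circ j\circ h)\,(p\,d))$. Hence

$$\alpha:A\ \vdash\ \big(\Theta_0,\ \alpha\,(h\,y_0)\,(h\,y_1)\,\Phi_0\big):B .$$

**Theorem 8 (Failure with identity types).** *This problem, which can be stated in $\lambda\Pi_{\mathsf{Id}}$ by Remark 3, has no interpolant in $\lambda\Pi_{\Sigma,\top,+,\bot,\mathsf{Id},\mathsf K}$.*

Call an instance of $\mathsf J$ on $\mathsf{Id}_T$ with motive $C$ *crossing* if $Y$ occurs in the shape of $T$ and $X$ occurs in the shape of $C$. Until Theorem 8 is proved, we work over $\mathcal L_{st}$, in the full calculus restricted to non-crossing instances.

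Source derivations never mention $Y$, and target derivations never mention $X$. So an interpolant would give a term $\alpha:A\vdash r[l]:B$ of the restricted calculus. We show that there is none.

The first lemma explains the role of $D$: it keeps the path $p$ under a binder.

**Lemma 9 (Closed neutrals).** *In context $\alpha:A$, every neutral is $\alpha$ or a constant, applied to some arguments. No neutral has type $D$, or an identity, sum or empty type.*

*Proof.* Take a smallest counterexample. If it contains an eliminator along its spine, the eliminated term is a smaller neutral of identity, sum or empty type, in the same context. Otherwise it is a head applied to arguments, since no head returns a Σ-type. No head returns $D$, a sum or $\bot$. So the counterexample is $p\,n$, and $n$ is a smaller neutral of type $D$. ∎

The second lemma uses the bidirectional discipline. Let

$$\Gamma_\gamma:=(\alpha:A,\ d:D,\ \gamma:Y\to X),\qquad\Gamma_f:=(\alpha:A,\ d:D,\ f:U\to X),$$

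and let $\sigma$ be the substitution $[f\circ h/\gamma]$. Consider expressions $n$, not assumed well typed, in which $f$ does not occur and $\gamma$ occurs only applied. Let $n^\sigma$ be obtained by replacing each $\gamma\,v$ with $f\,(h\,v^\sigma)$. The map $n\mapsto n^\sigma$ is injective.

**Lemma 10 (Retyping).** *Let $T$ be a type in $\Gamma_\gamma$. If $n^\sigma$ is a normal form of type $T[\sigma]$ in $\Gamma_f$, then $n$ has type $T$ in $\Gamma_\gamma$.*

*Proof.* First, $\sigma$ reflects conversion between well-typed expressions over any extension $\Gamma_\gamma,\Delta$. Indeed, if $n$ is the normal form of $u$, then $n^\sigma$ is the normal form of $u[\sigma]$, and $(-)^\sigma$ is injective.

We now prove three statements by simultaneous induction on $n$, for all well-formed $\Gamma_\gamma,\Delta$. Hypotheses are in $\Gamma_f,\Delta[\sigma]$ and conclusions in $\Gamma_\gamma,\Delta$.

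- If $T$ is well formed and $n^\sigma\Leftarrow T[\sigma]$, then $n\Leftarrow T$.
- If $n^\sigma\Rightarrow T'$, then $n\Rightarrow T$ for some $T$ with $T[\sigma]\equiv T'$.
- If $n^\sigma$ is a normal type, then so is $n$.

If $n=\gamma\,v$, the derivation for $f\,(h\,v^\sigma)$ contains $v^\sigma\Leftarrow Y$. By induction $v\Leftarrow Y$, so $n\Rightarrow X$.

In all other cases we replay the last rule, from its first premise to its last. Each type against which a subterm is checked comes from the conclusion or from earlier premises. By induction, it is therefore convertible to $T_1[\sigma]$ for the corresponding well-formed type $T_1$. Substitution does not change the head of a type, so the same rule applies. The remaining premises are conversions between expressions already known to be well typed, and $\sigma$ reflects them. ∎

The third lemma says that a crossing $\mathsf{ap}$ cannot be simulated.

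**Lemma 11 (No generic path).** *In the restricted calculus, $\mathsf{Id}_X(\gamma\,y_0,\gamma\,y_1)$ has no term in context $\Gamma_\gamma$.*

*Proof.* We use the model of families of sets. A closed type is a set $T_0$ of *points*, with a set $T_1(t_0)$ of *labels* for each point. In a dependent type, the set of points depends only on the point of the context, while labels may also depend on the label of the context. Terms are dependent in the same way.

The formers $\Pi$, $\Sigma$, $\top$, $+$ and $\bot$ have their standard interpretation. A point of a Π-type is a function $f_0$ on points, and a label of it sends each labelled point $(a_0,a_1)$ to a label of $f_0(a_0)$. Pairs are componentwise, sums are disjoint unions, and $\bot$ has no points.

We let each semantic type carry a shape, subject to two invariants:

- if $X$ does not occur in the shape, every set of labels is non-empty;
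- if neither $X$ nor $Y$ occurs, every set of labels is a singleton.

The type $\mathsf{Id}_T(a,b)$ has one point if $a_0=b_0$, and none otherwise. If $X$ does not occur in the shape of $T$, this point has exactly one label. If $X$ does occur, it has one label when $a_1=b_1$, and none otherwise. All formers preserve the invariants. Identity types have at most one element, so $\mathsf K$ is trivial.

Consider a non-crossing $\mathsf J$ with motive $C$, applied to $c$ and to a path from $a$ to $b$ in $T$. Then $a_0=b_0$, so we can return the point $c_0$. If $a_1=b_1$, we return the label $c_1$.

If $a_1\ne b_1$, then the shape of $T$ does not contain $X$, by the definition of $\mathsf{Id}$. By the second invariant it contains $Y$. As the instance is not crossing, $X$ does not occur in the shape of $C$. The required set of labels is thus non-empty, and we apply a fixed choice function to it. This interpretation is stable under substitution and satisfies β.

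Finally, give $D$, $U$, $V$, $O$ and $R$ one point with one label. Give $X$ and $Y$ one point with labels $0$ and $1$. Interpret $y_i$ by the label $i$, $\gamma$ by the identity and $k$ by a constant function. There is a unique choice for $\alpha$, $d$, $o$, $h$ and $p$. The point of $\mathsf{Id}_X(\gamma\,y_0,\gamma\,y_1)$ has no label, so this type has no term. ∎

*Proof of Theorem 8.* Suppose that the restricted calculus has a term of type $B$ in context $\alpha:A$. By Lemma 9, its normal form is

$$\big(\lambda d\,f'.\theta,\ \ \alpha\,u_0\,u_1\,(\lambda d\,f.\varphi)\big).$$

Comparing the inferred and expected types of the second component gives $u_i\equiv h\,y_i$ and

$$o\,\big(\varphi[k\circ j/f]\big)\equiv\theta[j\circ h/f'],$$

where $j$ is a fresh variable. The two sides have the same normal form.

On the right, it is obtained by replacing each $f'\,v$ with $j\,(h\,v)$. So every occurrence of $j$ in it has an argument with head $h$.

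On the left, it is obtained by replacing each $f\,u$ with $k\,(j\,u)$. This replacement does not turn a term with another head into one with head $h$. So every occurrence of $f$ in $\varphi$, including those in annotations, has the form $f\,(h\,v)$.

In other words, $\varphi=n^\sigma$ for some $n$. The type of $\varphi$ is $\mathsf{Id}_X(f\,(h\,y_0),f\,(h\,y_1))$. By Lemma 10, $n$ has type $\mathsf{Id}_X(\gamma\,y_0,\gamma\,y_1)$ in $\Gamma_\gamma$. This contradicts Lemma 11. ∎

**Corollary 12.** *None of the calculi $\lambda\Pi_{\mathcal F}$ has Craig interpolation.*

*Proof.* Use Theorem 5 if $\mathsf{Id}\notin\mathcal F$, and Theorem 8 otherwise. ∎

**Remark 13.** With function extensionality, the second problem has the interpolant

$$\Sigma\big(c:\Pi(v\,v':V).\,\mathsf{Id}_V(v,v')\to O\big).\ \Pi\,u_0\,u_1\,\big(q:D\to\mathsf{Id}_U(u_0,u_1)\big).\ R\big(u_0,u_1,\lambda d\,j.\ c\,(\mathsf{ap}\,j\,(q\,d))\big).$$

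The source takes $c:=o\circ\mathsf{ap}\,k$. The target takes $q:=\mathsf{ap}\,h\circ p$ and $\Theta:=\lambda d\,f'.\,c\,(\mathsf{ap}\,f'\,(p\,d))$. Each side then uses the propositional functoriality of $\mathsf{ap}$ under the binders $d$ and $j$.

## 5 Interpolation for observational equality

### 5.1 The calculus

We use a small universe-free calculus in the style of observational type theory [3, 4], with the rule of [27] that casts between convertible types compute.

**Definition 14.** The calculus $\lambda\Pi^{\mathrm{obs}}$ extends $\lambda\Pi_{\Sigma,\top}$ with types $\mathsf{Id}_A(a,b)$, with $\mathsf{refl}$, and with the following.

- *Irrelevance:* any two terms of the same identity type are convertible.
- *Extensionality:* from $\Pi x.\,\mathsf{Id}(f\,x,g\,x)$ one obtains $\mathsf{Id}(f,g)$.
- *Elimination:* $\mathsf J$ is available for motives that are identity types.
- *Cast:* each type constant $P$, with its parameters packed into a closed type $\Delta$, comes with $\mathsf{cast}_P:\Pi(u\,v:\Delta).\ \mathsf{Id}_\Delta(u,v)\to P(u)\to P(v)$. It satisfies $\mathsf{cast}_P\,u\,u\,e\,x\equiv x$.

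Languages for this calculus may also declare equations $u\equiv v:A$ between closed terms.

Elimination gives symmetry, transitivity and $\mathsf{ap}$. Call a type $S$ *thin* if $\Pi(z\,z':S).\,\mathsf{Id}_S(z,z')$ is inhabited. Elimination also shows that $\Sigma(x:A).\,\mathsf{Id}_A(a,x)$ is thin.

**Lemma 15 (Transport).** *Let $C$ be a family over a thin type $S$, in any context. There is a term $\mathsf{tr}^C_{z,z'}:C(z)\to C(z')$ with $\mathsf{tr}^C_{z,z}\,c\equiv c$. Consequently $\mathsf J$ is definable for every motive, with its β rule.*

*Proof.* By induction on the shape of $C$. For $P(u)$, use $\mathsf{cast}_P$ and $\mathsf{ap}$. For an identity type, use elimination and irrelevance. The case of $\top$ is trivial. For $\Sigma(y:B(z)).\,C(z,y)$ and $\Pi(y:B(z)).\,C(z,y)$, use the coercion formulas of Cartesian cubical type theory [5]:

$$\mathsf{tr}_{z,z'}(b,c):=\Big(\mathsf{tr}^B_{z,z'}b,\ \ \mathsf{tr}^{w.\,C(w,\mathsf{tr}^B_{z,w}b)}_{z,z'}\,c\Big),\qquad
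\mathsf{tr}_{z,z'}f:=\lambda y.\ \mathsf{tr}^{w.\,C(w,\mathsf{tr}^B_{z',w}y)}_{z,z'}\big(f\,(\mathsf{tr}^B_{z',z}\,y)\big).$$

For $z'=z$ these are the identity, by induction and η. ∎

These formulas push an elimination through the negative type formers, and so play the part of commuting conversions. By irrelevance, transport does not depend on the proof of equality, and transport along a loop is the identity.

**Theorem 16 (Interpolation).** *In $\lambda\Pi^{\mathrm{obs}}$, over languages with arbitrary constants and term equations, every problem $x:A\vdash t:B$ has an interpolant $(M,l,r)$ with $t\equiv r[l/m]$.*

With arbitrary equations there are no normal forms, so the proof is semantic. We build a Kripke model whose worlds contain a stock of source values and a stock of target values that agree on shared types. The main point is that either stock can be enlarged while keeping this agreement.

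### 5.2 Algebras

Fix a language. Let $\mathcal C$ be the category of closed types, whose morphisms are the terms $x:A\vdash u:B$ up to conversion. For a family $B$ over a closed type $\Gamma$, write $\Gamma.B$ for its Σ-type. For a functor $\mathcal U:\mathcal C\to\mathbf{Set}$ and $g\in\mathcal U(\Gamma)$, write $\mathcal U(B;g)$ for the fibre of $\mathcal U(\Gamma.B)\to\mathcal U(\Gamma)$ over $g$. We write $u\cdot g$ for the action of a morphism.

**Definition 17 (Algebra).** The functor $\mathcal U$ is an *algebra* if $\mathcal U(\top)$ is a singleton and, for all $u:\Delta\to\Gamma$, all $B$ over $\Gamma$ and all $d\in\mathcal U(\Delta)$, the canonical map $\mathcal U(B[u];d)\to\mathcal U(B;u\cdot d)$ is bijective. Morphisms of algebras are natural transformations.

Elements of an algebra can thus be assembled into dependent tuples. Any term can be applied to such a tuple, and convertible terms give equal results. We accordingly use λ-notation for elements. By irrelevance, fibres of identity types have at most one element. We call $x,y\in\mathcal U(T)$ *linked* if $\mathcal U(\mathsf{Id}_T;(x,y))$ is non-empty.

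Each $\mathcal C(A,-)$ is an algebra, and $\mathcal C(\top,-)$ is the initial one. Algebras are the models of a finite-limit sketch. Hence colimits of chains are computed pointwise, and restriction to a sublanguage has a left adjoint [1].

**Lemma 18 (Adjoining an element).** *Let $A$ be a family over $\Gamma$ and $g\in\mathcal U(\Gamma)$. Put*

$$\mathcal U\langle g,A\rangle(T):=\mathcal U(A\to T;\,g).$$

*This is an algebra. It receives $\mathcal U$ by constant functions, and has a generic element $*$ of $A$ over $g$, given by $\lambda a.(g,a)$. Moreover:*

1. *Morphisms $\mathcal U\langle g,A\rangle\to\mathcal V$ correspond to pairs of a morphism $\phi:\mathcal U\to\mathcal V$ and an element $a\in\mathcal V(A;\phi g)$.*
2. *For $B$ over $\Gamma.A$, application to $*$ is a bijection $\mathcal U(\Pi_AB;g)\to\mathcal U\langle g,A\rangle(B;*)$.*

*Proof.* By the η rules, $A\to T.B$ is isomorphic to $\Sigma(f:A\to T).\,\Pi(a:A).\,B(f\,a)$. So the fibre of $B$ over $f$ is $\mathcal U\big(\Pi(a:A).B(f\,a);(g,f)\big)$. This description is stable under substitution in $B$, which gives the algebra condition and (2).

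For (1), send $f$ to the application of $\phi f$ to $a$. This is natural. It is the only possibility, because $f$ is the application to $*$ of the image of $f$ under $\mathcal U\to\mathcal U\langle g,A\rangle$. ∎

The next lemma is the one that needs irrelevance most.

**Lemma 19 (Adjoining an equation).** *Let $v,v'\in\mathcal U(M)$ be linked by $e$. Let $S$ be the family $\Sigma(y:M).\,\mathsf{Id}(x,y)$ over $x:M$, and put $z_0:=(v,\mathsf{refl})$ and $z_1:=(v',e)$ in $\mathcal U(S;v)$. Let $\sim$ be the equivalence relation on $\mathcal U(T)$ generated by*

$$f\,z_0\sim f\,z_1\qquad\text{for } f\in\mathcal U(S\to T;\,v).$$

1. *If $c\sim c'$ and $b\in\mathcal U(B;c)$, then $(c,b)\sim(c',b')$ for some $b'\in\mathcal U(B;c')$.*
2. *The pointwise quotient $\mathcal U/{\sim}$ is an algebra, and $\mathcal U\to\mathcal U/{\sim}$ is universal among morphisms identifying $v$ and $v'$.*

*Proof.* (1) It suffices to treat one step, say $c=f\,z_i$ and $c'=f\,z_{1-i}$. As $S$ is thin, we can form $\lambda z.\,(f\,z,\ \mathsf{tr}_{z_i,z}\,b)$. Its value at $z_i$ is $(c,b)$, and its value at $z_{1-i}$ lies over $c'$.

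(2) Morphisms of $\mathcal C$ preserve $\sim$, so the quotient is a functor, and it sends $\top$ to a singleton. Let $u:\Delta\to\Gamma$, and let $B$ be a family over $\Gamma$. Surjectivity in Definition 17 follows from (1).

For injectivity, suppose that $d\sim d'$ and $(u\cdot d,b)\sim(u\cdot d',b')$. We must show $(d,b)\sim(d',b')$. By (1) for $B[u]$, we may assume $d'=d$. Choose a chain of generating steps

$$(u\cdot d,b)=(c_0,b_0),\ (c_1,b_1),\ \dots,\ (c_n,b_n)=(u\cdot d,b'),$$

with witnesses $f_1,\dots,f_n$. The chain may leave the fibre over $u\cdot d$, so we transport it back.

Since $S$ is thin, consecutive $c_i$ are linked, so each $c_i$ is linked to $u\cdot d$. For the same reason, $\mathcal U$ has an element of $\Pi(z:S).\,\mathsf{Id}(\pi_1(f_i\,z),u\cdot d)$. Transporting along it, define

$$f_i':=\lambda z.\ \big(d,\ \mathsf{tr}\,(\pi_2(f_i\,z))\big)\ \in\ \mathcal U(S\to\Delta.B[u];\,v).$$

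Let $\bar b_i$ be the transport of $b_i$ from $c_i$ to $u\cdot d$. By irrelevance, it does not depend on the proof used. So the two values of $f'_i$ are $(d,\bar b_{i-1})$ and $(d,\bar b_i)$. Transport along a loop is the identity, so $\bar b_0=b$ and $\bar b_n=b'$. Hence $(d,b)\sim(d,b')$.

Finally, $f:=\pi_1$ gives $v\sim v'$. Conversely, a morphism that identifies $v$ and $v'$ identifies $z_0$ and $z_1$ by irrelevance, so it factors uniquely through the quotient. ∎

Call the constructions of Lemmas 18 and 19 *steps*.

**Lemma 20 (Decomposition).** *Every morphism of algebras $\mathcal V\to\mathcal W$ is, up to isomorphism, a transfinite composite of steps.*

*Proof.* Proceed in $\omega$ rounds, maintaining a morphism to $\mathcal W$. In each round, first adjoin a preimage for every element of $\mathcal W$. Then consider all pairs $v,v'$ present at that point that have the same image. For each, adjoin a proof of $\mathsf{Id}(v,v')$, mapped to $\mathsf{refl}$, and identify $v$ with $v'$. The colimit maps bijectively to $\mathcal W$. ∎

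### 5.3 Changing language

Now fix a problem. We write $\mathcal U|_i$ for the restriction of an algebra to $\mathcal L_i$.

**Lemma 21 (Extension).** *Let $\mathcal U$ be a source or target algebra, and $\mathcal U|_0\to\mathcal W$ a morphism of shared algebras. There is an algebra $\mathcal U\otimes\mathcal W$ under $\mathcal U$ that is universal among those equipped with a compatible morphism from $\mathcal W$ to their restriction. The morphism $\mathcal W\to(\mathcal U\otimes\mathcal W)|_0$ is an isomorphism.*

*Proof.* Decompose $\mathcal U|_0\to\mathcal W$ into steps, and perform the same steps on $\mathcal U$. The types $\Gamma$, $A$ and $M$ in these steps are shared. At a shared type $T$, the formulas of Lemmas 18 and 19 then involve only shared types. So each step commutes with restriction, as do colimits of chains. The result therefore restricts to $\mathcal W$. Its universal property follows from those of the steps. ∎

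Let $\mathrm F$ be the left adjoint of restriction from target algebras to shared algebras, and $\eta$ its unit.

**Lemma 22 (Generation).** *Every element of $(\mathrm F\mathcal W)(B)$ has the form $r\cdot\eta w$, for a shared type $M$, an element $w\in\mathcal W(M)$ and a target term $m:M\vdash r:B$.*

*Proof.* We prove a stronger statement, of which the lemma is the case $K=\top$.

> Let $K$ be a shared type, $B$ a target family over $K$, $g\in\mathcal W(K)$ and $b\in(\mathrm F\mathcal W)(B;\eta g)$. There are a shared type $M$, a shared term $m:M\vdash q:K$, a target term $m:M\vdash r:B[q]$ and $w\in\mathcal W(M)$ such that $q\cdot w=g$ and $r\cdot\eta w=b$.

Build $\mathcal W$ from the initial algebra by steps. By their universal properties, $\mathrm F\mathcal W$ is built from the initial target algebra by the corresponding steps. We argue by transfinite induction.

*Initial algebra.* Here $g$ and $b$ are closed terms. Take $M:=\top$, $q:=g$ and $r:=b$.

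*Adjoining an element* of $A$ over $g_0\in\mathcal W(\Gamma)$. Put

$$\hat K:=\Sigma(x:\Gamma).\,(A(x)\to K),\qquad\hat B(x,f):=\Pi(a:A(x)).\,B(f\,a).$$

By Lemma 18, $g$ is an element $(g_0,f)$ of $\mathcal W(\hat K)$, and $b$ is an element of $(\mathrm F\mathcal W)(\hat B;\eta(g_0,f))$. The induction hypothesis gives $\hat M,\hat q,\hat r,\hat w$. Take

$$M:=\Sigma(m:\hat M).\,A(\pi_1\hat q),\qquad q(m,a):=(\pi_2\hat q)\,a,\qquad r(m,a):=\hat r\,a,\qquad w:=(\hat w,*).$$

*Adjoining an equation.* Choose a representative of $g$. By Lemma 19(1), $b$ has a representative over its image under $\eta$. Apply the induction hypothesis to these representatives.

*Limit stages.* Colimits are pointwise. So $g$, $b$, and the equation saying that $b$ lies over $\eta g$, all come from some earlier stage. ∎

### 5.4 Worlds

**Definition 23 (World).** A *world* consists of a source algebra $\mathcal U_s$, a target algebra $\mathcal U_t$, an identification $\mathcal U_s|_0\cong\mathcal U_t|_0$, a joint algebra $\mathcal U_{st}$, and morphisms $\varepsilon:\mathcal U_i\to\mathcal U_{st}|_i$ for $i=s,t$ that agree on shared types. A morphism of worlds is a triple of morphisms respecting this structure.

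**Lemma 24 (Generic elements).** *Given a world, $i\in\{s,t,st\}$, an $\mathcal L_i$-family $A$ over $\Gamma$ and $g\in\mathcal U_i(\Gamma)$, there is a universal extension of the world by an element of $\mathcal U_i(A;g)$. Its $i$-th component is $\mathcal U_i\langle g,A\rangle$. For $i=s,t$, its joint component is $\mathcal U_{st}\langle\varepsilon g,A\rangle$.*

*Proof.* For $i=st$, leave the other two components unchanged. For $i=s$, take $\mathcal U_t\otimes\big(\mathcal U_s\langle g,A\rangle|_0\big)$ as target component. This is a world by Lemma 21, and it is universal by Lemmas 18 and 21. The case $i=t$ is symmetric. ∎

Call an algebra *extensional* if, for every closed type $T$, the closed terms $\lambda(x,y,e).x$ and $\lambda(x,y,e).y$ of type $(\Sigma\,x\,y.\ \mathsf{Id}_T(x,y))\to T$ have the same value in it. In such an algebra, linked elements are equal. If $\mathcal U$ is extensional and there is a morphism $\mathcal U\to\mathcal V$, then $\mathcal V$ is extensional. Call a world extensional if its three algebras are.

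**Lemma 25 (Collapse).** *In any world, let $x,y\in\mathcal U_i(A;g)$. The fibre $\mathcal U_i(\mathsf{Id}_A;(g,x,y))$ is non-empty if and only if every morphism to an extensional world identifies $x$ and $y$.*

*Proof.* By $\mathsf J$ and irrelevance, $\mathsf{Id}_A(x,y)$ and $\mathsf{Id}_{\Gamma.A}((g,x),(g,y))$ imply each other. So the fibre is non-empty exactly when $(g,x)$ and $(g,y)$ are linked. This gives the forward direction.

For the converse, let $\overline{\mathcal U}$ be the pointwise quotient of an algebra $\mathcal U$ by the relation of being linked. It is a functor by $\mathsf{ap}$. It is also an algebra. Surjectivity in Definition 17 follows from transport. Injectivity follows from the implication

$$\mathsf{Id}(d,d')\to\mathsf{Id}\big((u\,d,b),(u\,d',b')\big)\to\mathsf{Id}\big((d,b),(d',b')\big),$$

which is derived by $\mathsf J$ on the first argument and the equivalence above.

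The extensionality rule makes $\overline{\mathcal U}$ extensional. The construction is functorial and commutes with restriction. Applied to all components, it gives a morphism to an extensional world that identifies only linked elements. ∎

### 5.5 The model

In a presheaf topos, $\Pi$, $\Sigma$ and $\top$ have their usual interpretation [17]. Given a subterminal object $E$, we interpret $\mathsf{Id}_A(x,y)$ as the proposition

$$E\Rightarrow(x=y).$$

This validates $\mathsf{refl}$ and irrelevance. It also validates elimination and extensionality: their conclusions are identity types, so we may assume $E$, and then $\mathsf{Id}$ is equality.

Write $\mathcal C_i$ for the category of closed types over $\mathcal L_i$. Call a functor from $\mathcal C_i$ to the topos a *model* if it preserves $\top$, pullbacks of the projections $\Gamma.B\to\Gamma$, and $\Pi$, and sends $\mathsf{Id}$ to the proposition above.

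Every type former is thereby determined up to unique isomorphism. By the usual induction on syntax (compare [7]), a model is therefore the same thing, up to isomorphism, as an interpretation of the constants and casts that satisfies their equations. In particular, models of $\mathcal L_s$ and $\mathcal L_t$ that are identified over $\mathcal L_0$ extend to a model of $\mathcal L_{st}$. The extension is unique up to an isomorphism compatible with both.

Let $\mathcal E$ be the topos of functors from worlds to sets. (Take worlds in a fixed Grothendieck universe, and sets in a larger one.) Let $E$ be the subterminal object that is inhabited exactly at extensional worlds. For $i\in\{s,t,st\}$, define $H_i:\mathcal C_i\to\mathcal E$ by letting $H_i(T)$ send a world to $\mathcal U_i(T)$.

**Lemma 26 (Gluing).** *Each $H_i$ is a model in $\mathcal E$. For $i=s,t$, the functor*

$$G_i(T):=\big(\varepsilon:H_i(T)\to H_{st}(T)\big)$$

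*is a model in the arrow topos $\mathcal E^{\to}$, with subterminal object $E\to E$.*

*Proof.* The required limits are preserved because the components of a world are algebras. Identity types are preserved by Lemma 25. In $\mathcal E^\to$, both are computed componentwise.

For $\Pi$, an element of the dependent product in $\mathcal E$, at a world and at $g$, is a natural family of elements of $B$. The family is indexed by the extensions of the world that carry an element of $A$ over $g$. By Lemma 24, this index category has an initial object. So the family amounts to one element of $\mathcal U_i\langle g,A\rangle(B;*)$. By Lemma 18(2), this is an element of $\mathcal U_i(\Pi_AB;g)$.

In $\mathcal E^\to$, the codomain of a dependent product is the dependent product of the codomains. Its domain consists of the pairs

$$f\in\mathcal U_i(\Pi_AB;g),\qquad f'\in\mathcal U_{st}(\Pi_AB;\varepsilon g)$$

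such that $\varepsilon(f\,a)=f'\,(\varepsilon a)$ for all $a$ in all extensions of the world. This holds if $f'=\varepsilon f$. Conversely, take for $a$ the generic element of Lemma 24. Then $\varepsilon a$ is the generic element of $\mathcal U_{st}\langle\varepsilon g,A\rangle$, so Lemma 18(2) gives $f'=\varepsilon f$. Hence $G_i$ preserves $\Pi$. ∎

*Proof of Theorem 16.* The models $G_s$ and $G_t$ are identified over $\mathcal L_0$, so they extend to a model $G$ of $\mathcal L_{st}$. The codomain of $G$ is a model in $\mathcal E$ that agrees with $H_{st}$ on both sides, so we may identify it with $H_{st}$. Thus $G(t)$ provides a natural transformation

$$\tau:H_s(A)\to H_t(B)\qquad\text{with}\qquad\varepsilon\circ\tau=H_{st}(t)\circ\varepsilon .$$

Let $\mathcal Y:=\mathcal C_s(A,-)$, and put

$$\mathcal U_t:=\mathrm F(\mathcal Y|_0),\qquad\mathcal U_s:=\mathcal Y\otimes(\mathcal U_t|_0),\qquad\mathcal U_{st}:=\mathcal C_{st}(A,-),$$

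where $\otimes$ is taken along $\eta$. By Lemma 21, $\mathcal U_s|_0\cong\mathcal U_t|_0$. The evident morphism $\mathcal Y\to\mathcal U_{st}|_s$ induces $\varepsilon$ on $\mathcal U_t$ by adjunction, and then on $\mathcal U_s$ by universality. So this is a world.

Let $x\in\mathcal U_s(A)$ be the image of $\mathrm{id}_A\in\mathcal Y(A)$. By Lemma 22, $\tau(x)=r\cdot\eta l$ for a shared type $M$, a target term $m:M\vdash r:B$, and some $l\in\mathcal Y(M)$. This $l$ is a source term from $A$ to $M$. In $\mathcal C_{st}(A,B)$ we obtain

$$r\circ l\ =\ \varepsilon(\tau(x))\ =\ t\circ\varepsilon(x)\ =\ t .$$

Equality in $\mathcal C_{st}$ is conversion, so $t\equiv r[l/m]$. ∎

## 6 Related work

**Proof-relevant interpolation.** The closest results are Čubrić's theorem [9] and its bidirectional proof by Lennon-Bertrand and Saurin [20], from whom our question comes. Matthes [23] treats generalised eliminations. Saurin [30] treats sequent calculi, including first-order ones, and Osorio-Valencia and Saurin [25] add cuts and circular proofs. In none of these systems do proofs occur in formulas, which is what our counterexamples exploit. We know of no earlier counterexample to Craig interpolation for λΠ or for intensional type theory.

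**Failure of interpolation.** Interpolation fails for some close relatives of intuitionistic predicate logic, such as the logic of constant domains [24]. That proof compares Kripke models, whereas ours analyse normal forms. Lemma 10 is modelled on Lennon-Bertrand's derivation of strengthening from bidirectional typing [21].

**Semantic methods.** Building a Kripke model from pairs of worlds that agree on the shared language is a classical route to intuitionistic interpolation. See Makkai's account of Gabbay's proof [22], Pitts's proof by open maps [26], and Di Liberti and Ye [11] for a recent categorical treatment of fragments of geometric logic. These results concern provability.

Our algebras are the models of a clan [13]. The collapse in Lemma 25 is a simple case of the quotient in Hofmann's conservativity proof [12]. The use of gluing to obtain definability goes back to Lafont [19], and Gratzer and Sterling [14] prove a related conservativity result for dependent products. The specific ingredient here is Lemma 19. It allows an equation to be imposed on one side without further consequences for shared types, although the calculus has no type that reflects conversion.

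## 7 Conclusion

**Summary.** Without universes and recursive types, Craig interpolation fails for every fragment $\lambda\Pi_{\mathcal F}$ of intensional type theory. There are two separate causes. Without identity types, an interface cannot express all the conversions on which a proof relies. With them, path induction can connect two private types in a way that no interface reproduces. For $\Pi$, $\Sigma$ and $\top$, observational equality removes both, and Čubrić's factorisation holds up to conversion.

**Future work.**

*Function extensionality alone.* Theorem 16 uses both extensionality and irrelevance. Remark 13 suggests that extensionality alone may give factorisation up to propositional equality. We have not proved this: the argument for Lemma 19 would need all higher coherences.

*Sums and polarities.* Theorem 16 has no sums, so it does not subsume Čubrić's theorem. Adding sums with their η rule would presumably require sheaves on worlds. A version in the style of Lyndon first needs a suitable notion of polarity for type constants.

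*Computing interpolants.* Interpolants in $\lambda\Pi^{\mathrm{obs}}$ can be found by enumerating derivations, but our proof gives no bound on their size. For languages without equations, one would like a bidirectional algorithm, which could be verified in a framework such as [2, 6] or that of Pujet and Tabareau [28].
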